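# SHAP-Scores over Deterministic and Decomposable Boolean Circuits in Near-Linear Expected Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Arenas, Barceló, Bertossi and Monet proved that, under product distributions, the SHAP-score can be computed in polynomial time over deterministic and decomposable Boolean circuits. Later techniques reduce the cost of all $n$ scores to $O(|C|\,n)$ arithmetic operations, which can be quadratic in the size of the circuit $C$. We show that, for every such circuit and every product distribution, the factor $n$ is unnecessary on almost all entities. A deterministic algorithm with $O(|C|\log^2\frac1{\varepsilon\delta})$ operations computes the whole vector of scores to Euclidean error $\varepsilon$, except on a set of entities of probability $\delta$. We then remove the exception. We give a randomized algorithm that computes $b$ bits of all scores with high probability on *every* entity, and whose expected cost over the population is $|C|\cdot b\cdot\mathrm{polylog}(nb)$. It checks its own accuracy by evaluating the circuit at complex "probabilities", and we prove that bounded-precision evaluations at real probabilities cannot do this. For d-DNNF circuits, numbers of $O(b+\log|C|)$ bits suffice.

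## 1 Introduction

The SHAP-score (Lundberg and Lee 2017) explains the decision of a classifier on an entity by dividing the outcome among the features. Its definition involves a probability distribution that models the population of entities. Computing it is #P-hard in general. The main theorem of Arenas et al. (2021, 2023) states that it takes polynomial time when the distribution is a product distribution and the classifier is a deterministic and decomposable circuit. This covers decision trees, free and ordered binary decision diagrams, and d-DNNFs.

Compiled circuits can be very large, so the degree of the polynomial matters. An expected value takes one traversal of the circuit. We ask whether all the SHAP-scores can be obtained, to high precision, at about the same cost.

**Example 1.1.** Fix each feature to its value in an entity $\mathbf e$ with probability $t$, and draw the other features at random. The score of a feature is the integral over $t\in[0,1]$ of its marginal contribution in this experiment (Owen 1972). Take the uniform distribution, and the classifier that accepts the entities agreeing with a fixed $\mathbf e_0$ on exactly $3n/4$ features. For $\mathbf e=\mathbf e_0$, the acceptance probability has a spike of width about $n^{-1/2}$ at $t=1/2$, which a few evaluations can easily miss. However, this classifier was built for $\mathbf e_0$. We will see that no classifier is difficult in this way on more than a tiny part of the population. ∎

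Our contributions are as follows. All upper bounds hold for every circuit and every product distribution.

1. We compute all scores to root-mean-square error $2^{-b}$ with $O(b^2)$ traversals of the circuit, whatever the number of features (Theorem 3.1).

2. We show that $b^2$ is optimal for fixed quadrature rules. We also show that a method that is correct on all inputs, and only evaluates the classifier at real probabilities with $\beta$-bit precision, needs $\Omega(\sqrt{n/\beta})$ evaluations, even on average over entities (Theorem 4.1).

3. Our main result overcomes this barrier by using complex arguments. The algorithm is correct with high probability on every input, and makes $O(b\log^3(nb))$ traversals on average over the population, for $b\ge\log n$. If entities actually come from another, unknown distribution at Kullback–Leibler divergence $K$, the bound grows only by a factor $\sqrt{1+K/b}$ (Theorem 5.1). For d-DNNFs, these bounds hold with short fixed-point numbers (Theorem 5.2).

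These results should be compared with the following work. Van den Broeck et al. (2022) reduce each score to a linear number of expected values. Abramovich et al. (2025) use back-propagation to obtain all Shapley values of a compiled query lineage for the cost of one. Gauss–Legendre quadrature evaluates Owen's integral exactly with $\lceil n/2\rceil$ nodes. It is used by Mohammadi et al. (2026) for product games and tensor networks, by Wettenstein, Mitchell and Yu (2026) for trees, and, together with back-propagation, by Takada and Shingaki (2026). The first two of these papers also study rules with fewer nodes for their models.

Combining these ideas gives all scores of a circuit in $O(|C|\,n)$ operations. Sampling avoids the factor $n$, but needs about $4^b$ evaluations for $b$ bits. We know of no earlier bound for these circuits that is both near-linear in $|C|$ and polynomial in $b$. Our gain concerns a prescribed precision, such as any inverse polynomial, and the average over entities. We do not improve the cost of exact computation.

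**Paper structure.** Section 2 contains preliminaries. Section 3 gives the deterministic algorithm, and Section 4 its limits. Section 5 gives the algorithm for all entities, and Section 6 discusses open questions. The appendix treats finite precision.

## 2 Preliminaries

### 2.1 Entities, distributions and classifiers

Let $X$ be a set of $n\ge2$ features, and let $\mathsf{ent}(X)=\{0,1\}^X$ be the set of entities. A Boolean classifier is a function $M:\mathsf{ent}(X)\to\{0,1\}$. Given $p:X\to(0,1)$, the product distribution $\Pi_p$ sets each feature $x$ to $1$ independently with probability $p(x)$. Expectations refer to $\Pi_p$ unless stated otherwise, and $\mathbb E_y$ averages over the feature $y$ alone. Logarithms are in base 2, also in the divergence $\mathrm{KL}(Q\|\Pi_p)=\mathbb E_Q\log(Q/\Pi_p)$.

Every $f:\mathsf{ent}(X)\to\mathbb C$ extends uniquely to a multilinear polynomial $\tilde f$ on $\mathbb C^X$. For $z\in[0,1]^X$, the value $\tilde f(z)$ is the expectation of $f$ under the product distribution with marginals $z$.

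### 2.2 The SHAP-score

Let $\phi(M,\mathbf e,S)$ be the expectation of $M$ conditioned on agreeing with $\mathbf e$ on $S$. Then

$$\mathsf{SHAP}(M,\mathbf e,x)=\sum_{S\subseteq X\setminus\{x\}}\frac{|S|!\,(n-|S|-1)!}{n!}\big(\phi(M,\mathbf e,S\cup\{x\})-\phi(M,\mathbf e,S)\big).$$

The coefficient is the probability that $S$ is the set of predecessors of $x$ in a random ordering of $X$.

Expanding $\tilde M$ around $p$ gives the Hoeffding decomposition

$$M=\sum_{T\subseteq X}M_T,\qquad M_T(\mathbf e)=c_T\prod_{y\in T}(\mathbf e(y)-p(y)).$$

By independence, the $M_T$ are pairwise orthogonal. Hence $\sum_{T\ne\emptyset}\mathbb E[M_T^2]=\mathrm{Var}(M)\le1/4$.

For an entity $\mathbf e$ and $\tau\in\mathbb C$, let $z(\tau)=p+\exp(-\tau)(\mathbf e-p)$, and define the entire function

$$h_x(\tau)=\sum_{T\ni x}\exp(-|T|\tau)\,M_T(\mathbf e)=\exp(-\tau)\,(\mathbf e(x)-p(x))\,\partial_x\tilde M(z(\tau)).\tag{1}$$

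For real $\tau\ge0$ we have $z(\tau)\in[0,1]^X$, and so $|h_x(\tau)|\le\exp(-\tau)$.

The next lemma is Owen's formula after the substitution $t=\exp(-\tau)$. For its first equality, see also Hiabu, Meyer and Wright (2023).

**Lemma 2.1.** $\displaystyle\mathsf{SHAP}(M,\mathbf e,x)=\sum_{T\ni x}\frac{M_T(\mathbf e)}{|T|}=\int_0^\infty h_x(\tau)\,d\tau$.

*Proof.* We have $\phi(M,\mathbf e,S)=\sum_{T\subseteq S}M_T(\mathbf e)$. So the term $M_T(\mathbf e)$ is credited to $x$ exactly when $x$ is the last element of $T$ in the ordering. Finally, $\int_0^\infty\exp(-k\tau)\,d\tau=1/k$. ∎

### 2.3 Deterministic and decomposable Boolean circuits

Circuits are built from variables, constants and the gates $\neg,\wedge,\vee$. A circuit is *deterministic* if no entity satisfies two inputs of the same $\vee$-gate. It is *decomposable* if the inputs of each $\wedge$-gate mention disjoint sets of variables. It is a *d-DNNF* if it has both properties and only variables are negated. Decision trees and free binary decision diagrams translate into d-DNNFs in linear time. The size $|C|$ is the number of edges plus $n$.

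Replace $\wedge$ by product, $\vee$ by sum, and $\neg g$ by $1-g$. The resulting polynomial is multilinear by decomposability, and agrees with $C$ on entities by determinism. It therefore equals $\tilde C$. Reverse-mode differentiation (Baur and Strassen 1983; Darwiche 2003) gives its whole gradient in $O(|C|)$ operations.

By (1), we can thus compute $h_x(\tau)$ for one $\tau$ and all $x$ in $O(|C|)$ operations. We call this a **pass**. Except in Theorem 5.2 and the appendix, arithmetic operations, comparisons, exponentials and uniform random reals have unit cost, and quadrature nodes and weights are precomputed.

### 2.4 Gaussian quadrature

Let $D(c,r)$ be the closed complex disk with center $c$ and radius $r$. The $m$-point Gauss–Legendre rule on an interval $I$ has nodes in $I$ and positive weights of sum $|I|$. It is exact for polynomials of degree less than $2m$.

**Lemma 2.2.** Let $I=[c-r,c+r]$. If $h$ is entire and $|h|\le B$ on $D(c,2r)$, then the rule approximates $\int_Ih$ within $4|I|B\,4^{-m}$.

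*Proof.* By Cauchy's estimates, the Taylor polynomial of degree $2m-1$ at $c$ is within $B\sum_{j\ge2m}2^{-j}=2B4^{-m}$ of $h$ on $I$. Replacing $h$ by this polynomial changes each of the integral and the rule by at most $2|I|B4^{-m}$. ∎

## 3 Linear-Time Computation of the SHAP-Score for Almost All Entities

**Theorem 3.1.** There is a deterministic algorithm that, given a deterministic and decomposable circuit $C$, probabilities $p$, an entity $\mathbf e$ and an integer $b\ge1$, makes $O(b\cdot\min\{b,\log(nb)\})$ passes and returns numbers $A(\mathbf e,x)$ such that

$$\mathbb E_{\mathbf e\sim\Pi_p}\sum_{x\in X}\big|A(\mathbf e,x)-\mathsf{SHAP}(C,\mathbf e,x)\big|^2\le4^{-b}.\tag{2}$$

Markov's inequality with $b=\lceil\log(1/(\varepsilon\sqrt\delta))\rceil$ gives the following consequence.

**Corollary 3.2.** For $\varepsilon,\delta\in(0,\frac12]$, the vector of all SHAP-scores can be computed to Euclidean error $\varepsilon$ in $O(|C|\log^2\frac1{\varepsilon\delta})$ operations, for all entities outside a set of probability at most $\delta$.

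The proof has two parts. We first reduce the theorem to a scalar problem that does not involve the classifier, and then solve that problem.

### 3.1 Reducing SHAP to the approximation of $1/k$

A *rule* is a list of nodes $\tau_j$ and weights $w_j$. It returns $A(\mathbf e,x)=\sum_jw_jh_x(\tau_j)$, at the cost of one pass per node. Let

$$\delta_k=\sum_jw_j\exp(-k\tau_j)-\frac1k .$$

By Lemma 2.1, the error for $x$ is $\sum_{T\ni x}\delta_{|T|}M_T(\mathbf e)$, where $M$ is the classifier of $C$. By orthogonality, the left side of (2) equals

$$\sum_{T\neq\emptyset}|T|\,|\delta_{|T|}|^2\,\mathbb E[M_T^2]\ \le\ \frac14\max_{1\le k\le n}k|\delta_k|^2.\tag{3}$$

It is therefore enough to achieve $|\delta_k|\le2^{1-b}/\sqrt k$ for $1\le k\le n$.

### 3.2 Constructing the rule

Approximating $1/k$ by exponential sums is a classical problem (Braess and Hackbusch 2005), and the standard dyadic construction suffices here.

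Let $U$ be the least power of two with $U\ge b+2$, let $\lambda<1$ be a power of two, and let $m=b+3$. Apply the $m$-point rule on each interval $[\ell,2\ell]$ with $\ell=\lambda,2\lambda,\dots,U/2$.

On $D(3\ell/2,\ell)$ we have $|\exp(-k\tau)|\le\exp(-k\ell/2)$. By Lemma 2.2, the total error on $[\lambda,U]$ is at most

$$4^{1-m}\sum_\ell\ell\exp(-k\ell/2)\le4^{2-m}\sum_\ell\int_{\ell/4}^{\ell/2}\exp(-k\tau)\,d\tau\le\frac{16\cdot4^{-m}}k .$$

Omitting $[U,\infty)$ costs at most $2^{-b-2}/k$. For $[0,\lambda]$ we take the cheaper of two options.

- Set $\lambda=4^{-b}$ and omit the interval. This costs at most $\min\{\lambda,1/k\}\le2^{-b}/\sqrt k$. There are $O(b)$ intervals.
- Let $\lambda$ be the largest power of two with $\lambda\le1/n$, and apply the $m$-point rule on $[0,\lambda]$ as well. Since $|\exp(-k\tau)|\le2$ on $D(\lambda/2,\lambda)$, this costs at most $8\cdot4^{-m}/k$. There are $O(\log(nb))$ intervals.

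As $24\cdot4^{-m}+2^{-b-2}\le2^{-b}$, both options give $|\delta_k|\le2^{1-b}/\sqrt k$. This proves Theorem 3.1. ∎

The second option even gives $|\delta_k|\le2^{-b}/k$. By orthogonality, the root-mean-square error of each feature is then at most $2^{-b}$ times its own root-mean-square score.

## 4 Limits on the Linear-Time Computation of the SHAP-Score

Could a shorter rule work, and could the exceptional entities be handled by the same kind of evaluations? A *real query of precision $\beta\ge1$* specifies $z\in[0,1]^X$. It receives $\tilde M(z)$ and all $\partial_y\tilde M(z)$, each rounded to the nearest multiple of $2^{-\beta}$.

**Theorem 4.1.** The following hold already for the uniform distribution.

1. A single rule that satisfies (2) for all deterministic and decomposable circuits has $\Omega(b^2)$ nodes, even if complex nodes and weights are allowed.
2. Fix any entity $\mathbf e$ and feature $x$. Suppose that a randomized algorithm accesses $M$ only through real queries of precision $\beta$. Suppose also that, for every $M$ with an ordered binary decision diagram of size $O(n^2)$, it approximates $\mathsf{SHAP}(M,\mathbf e,x)$ within $1/(5n)$ with probability at least $2/3$. Then it makes $\Omega(\sqrt{n/\beta})$ queries in expectation on the constant classifier $0$.

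*Proof of (1).* The parity of $k\ge2$ features has a d-DNNF of size $O(k)$, and equals $\frac12+M_X$ with $M_X=\pm\frac12$. So the identity in (3) forces $|\delta_k|\le2^{1-b}$ for all $k\ge2$.

For an integer $d\ge1$, define $k_1,\dots,k_{d^2}$ by $k_1=d$ and $k_{i+1}=\lceil(1+1/d)k_i\rceil$. Consecutive ratios lie between $2^{1/d}$ and $1+2/d$, so every $k_i$ is at most $2^{O(d)}$. The Cauchy matrix $H=(1/(k_i+k_j))$ is positive definite, and Cauchy's determinant formula gives

$$(H^{-1})_{ii}=2k_i\prod_{j\ne i}\Big(\frac{k_i+k_j}{k_i-k_j}\Big)^2\le2k_i\prod_{j\ge1}\Big(\frac{1+2^{-j/d}}{1-2^{-j/d}}\Big)^4=2^{O(d)}.$$

The last step holds because $y\mapsto\log\frac{1+2^{-y}}{1-2^{-y}}$ is decreasing and integrable on $(0,\infty)$. Hence the least eigenvalue of $H$ is at least $1/\mathrm{tr}(H^{-1})\ge2^{-O(d)}$.

The matrix with entries $\sum_lw_l\exp(-(k_i+k_j)\tau_l)$ is within $d^2\,2^{1-b}$ of $H$ in operator norm. It is therefore invertible for $d=\lfloor cb\rfloor$, where $c>0$ is a small constant and $b$ is large. Its rank is at most the number of nodes, so there are at least $d^2$ nodes.

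*Proof of (2).* For each of the at least $n/2$ integers $j$ with $(n-1)/2\le j\le n-1$, let $M^{(j)}$ accept the entities that agree with $\mathbf e$ on $x$ and on exactly $j$ other features. It has an ordered diagram of size $O(n^2)$. Lemma 2.1 with $u=(1+\exp(-\tau))/2$ gives

$$\mathsf{SHAP}(M^{(j)},\mathbf e,x)=\int_{1/2}^1\binom{n-1}ju^j(1-u)^{n-1-j}\,du\ge\frac1{2n}.$$

For a query $z$, let $\mu$ be the expected number of agreements with $\mathbf e$ outside $x$. Fixing one feature changes this expectation by at most $1$. By Hoeffding's inequality, all answers for $M^{(j)}$ round to zero unless $|j-\mu|\le1+\sqrt{n(\beta+1)}$. So a query distinguishes only $O(\sqrt{n\beta})$ of the $M^{(j)}$ from $0$.

No output is correct for both $0$ and $M^{(j)}$. Hence, for each $j$, the run on $0$ makes a query that distinguishes them with probability at least $1/3$. Summing over $j$ proves the claim. ∎

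## 5 Near-Linear Expected Time with Correctness on Every Entity

The second barrier disappears when $\tau$ may be complex.

**Theorem 5.1.** There is a randomized algorithm that takes a deterministic and decomposable circuit $C$, probabilities $p$, an entity $\mathbf e$ and an integer $b\ge\log n$, and has the following properties.

1. On every input, with probability at least $1-2^{-b}$, it returns all $n$ SHAP-scores under $\Pi_p$, each within $2^{-b}$.
2. If $\mathbf e$ is drawn from any distribution $Q$, which the algorithm need not know, then the expected number of operations is
$$O\big(|C|\sqrt{b(b+K)}\,\log^3(nb)\big),\qquad K=\min\{n,\ \mathrm{KL}(Q\|\Pi_p)\}.$$

In particular, for $Q=\Pi_p$ the expected cost is $O(|C|\,b\log^3(nb))$.

For instance, suppose that we only explain entities in an event of probability $\delta$, such as a rare outcome of the classifier. Then $K\le\log(1/\delta)$, so the cost stays near-linear for every inverse-polynomial $\delta$.

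For d-DNNFs, the bounds do not rely on unit-cost arithmetic. The following is proved in the appendix.

**Theorem 5.2.** If $C$ is a d-DNNF and $b\ge\log|C|$, then Theorems 3.1 and 5.1 hold with operations on fixed-point numbers of $O(b)$ bits, plus $\mathrm{poly}(b)$ bit operations per pass. In particular, for $\mathbf e\sim\Pi_p$ the expected bit complexity, after reading the input, is $|C|\cdot\mathrm{poly}(b)$.

The proof of Theorem 5.1 has three parts. We show that $h_x$ is usually small in a sector around the positive real axis. We then show that sampling detects when it is not. Finally, we combine these facts into an algorithm.

### 5.1 Bounding $h_x$ at complex arguments

For $f:\mathsf{ent}(X)\to\mathbb C$, let $P_\tau f(\mathbf e)=\tilde f(z(\tau))$. With $t=\exp(-\tau)$, the operator $P_\tau$ is the composition, over all $y\in X$, of the operators

$$f\mapsto tf+(1-t)\,\mathbb E_yf.\tag{4}$$

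By (1), $h_x(\tau)=P_\tau f(\mathbf e)$ for $f=M-\mathbb E_xM$, and this function satisfies $|f|\le1$.

Part (b) below is a special case of the sector bound for symmetric Markov semigroups of Liskevich and Perelmuter (1995). We include a proof.

**Lemma 5.3.** Let $\tau=|\tau|\exp(i\psi)$ with $|\psi|<\pi/2$.

- (a) $\max|P_\tau f|\le(\cos\psi)^{-n}\max|f|$.
- (b) If $q\ge4$ and $\cos\psi\ge1-2/q$, then $\mathbb E|P_\tau f|^q\le\mathbb E|f|^q$.

*Proof.* Integrating along the segment from $0$ to $\tau$ gives

$$|1-t|\le\int_0^{|\tau|}\exp(-\sigma\cos\psi)\,d\sigma=\frac{1-|t|}{\cos\psi}.$$

Thus $|t|+|1-t|\le1/\cos\psi$, and (a) follows from (4).

For (b), it suffices to treat one operator (4) with all other features fixed. So assume that there is a single feature, with probability $p$. Write $\omega=\exp(i\psi)$, $f_\sigma=P_{\sigma\omega}f$, $u=f_\sigma(0)$, $v=f_\sigma(1)$, $d=v-u$ and $\Phi(w)=|w|^{q-2}w$. Since $\frac{d}{d\sigma}f_\sigma=-\omega(f_\sigma-\mathbb Ef_\sigma)$, we have

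$$\frac d{d\sigma}\mathbb E|f_\sigma|^q=-q\,p(1-p)\,\mathrm{Re}\Big(\omega\,d\,\overline{(\Phi(v)-\Phi(u))}\Big).\tag{5}$$

The derivative of $\Phi$ at $w$ in direction $d$ is

$$\tfrac q2|w|^{q-2}d+\tfrac{q-2}2|w|^{q-4}w^2\bar d .$$

Conjugating it and multiplying by $\omega d$ gives a number whose real part is at least

$$|w|^{q-2}|d|^2\big(\tfrac q2\cos\psi-\tfrac{q-2}2\big)\ge0.$$

Integrating over the segment from $u$ to $v$ shows that (5) is nonpositive. Hence $\mathbb E|f_\sigma|^q$ does not increase with $\sigma$. ∎

### 5.2 Detecting large values by sampling

On the real line, a spike can occupy a polynomially small part of an interval. In the plane, the region where a function is large cannot be so thin. The proof uses the doubling argument of Domar (1957). Let $L=\lceil\log n\rceil$.

**Lemma 5.4.** Let $h$ be entire with $|h|\le2^n$ on $D(c,4r)$, and let $\Theta\ge1$. If $|h(\tau_0)|>2\Theta$ for some $\tau_0\in D(c,2r)$, then $|h|>\Theta$ on at least a fraction $1/(8L^2)$ of the area of $D(c,4r)$.

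*Proof.* The function $u=\max\{0,\log(|h|/\Theta)\}$ is continuous and subharmonic. It satisfies $u(\tau_0)>1$, and $u\le n$ on $D(c,4r)$. Let $\rho=2r/L$. If the claim fails, then the set $\{u>0\}\cap D(c,4r)$ has area less than $16\pi r^2/(8L^2)=\pi\rho^2/2$.

Suppose that $j<L$ and $\tau_j\in D(c,2r+j\rho)$. Then $D(\tau_j,\rho)\subseteq D(c,4r)$, so $u$ vanishes on at least half of $D(\tau_j,\rho)$. The average of $u$ on this disk is at least $u(\tau_j)$. The disk therefore contains a point $\tau_{j+1}$ with $u(\tau_{j+1})\ge2u(\tau_j)$.

After $L$ steps we reach $\tau_L\in D(c,4r)$ with $u(\tau_L)>2^L\ge n$, a contradiction. ∎

### 5.3 The algorithm

Let $\lambda$ be the largest power of two with $\lambda\le1/n$, and let $U$ be the least power of two with $U\ge b+2$. Note that $U\le2^{b+2}$. The range $[\lambda,U]$ consists of $J=O(\log(nb))$ dyadic intervals $[\ell,2\ell]$. Let $R=32bL^2$ and $m=2b+5$.

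> **Algorithm 1.** For $N=4,8,16,\dots$, perform the following *round*.
>
> 1. Split each of the $J$ intervals into $N$ equal *panels*.
> 2. For each panel $[c-r,c+r]$, draw $R$ independent uniform points from $D(c,4r)$, and make a pass at each of them.
> 3. If some computed value $h_x(\tau)$ has modulus above $2^b+\frac12$, go to the next round.
> 4. Otherwise, integrate every $h_x$ by the $m$-point rule on $[0,\lambda]$ and on each panel. Return the sums.

The analysis uses only two facts about step 3. The algorithm stops if all sampled values have modulus at most $2^b$, and it continues if one has modulus above $2^{b+1}$. So the values in step 2 need only be known within $1/2$.

**Bounds in round $N$.** A panel of $[\ell,2\ell]$ has $c\ge\ell$ and $4r=2\ell/N$. Every $\tau\in D(c,4r)$ therefore has positive real part, and its argument $\psi$ satisfies $\cos\psi\ge\cos^2\psi\ge1-4/N^2$.

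Let $|f|\le1$. Lemma 5.3(a), together with $1-y\ge4^{-y}$ for $y\in[0,\frac12]$, gives

$$|P_\tau f(\mathbf e)|\le(1-4/N^2)^{-n/2}\le2^{4n/N^2}\quad\text{for every }\mathbf e.\tag{6}$$

Lemma 5.3(b) with $q=N^2/2$, and Markov's inequality, give

$$\Pr_{\mathbf e\sim\Pi_p}\big[\,|P_\tau f(\mathbf e)|>2^b\,\big]\le2^{-bN^2/2}.\tag{7}$$

Both bounds apply to $h_x(\tau)$. By (6), the algorithm stops at the latest in the first round with $N^2\ge4n/b$. In particular, there are at most $n\le2^b$ rounds.

**Correctness.** Fix the input. Call a panel *bad* if $|h_x|>2^{b+2}$ somewhere on $D(c,2r)$, for some $x$. By (6), Lemma 5.4 applies to a bad panel with $\Theta=2^{b+1}$. So each sample for that panel prevents stopping with probability at least $1/(8L^2)$.

Even with half of this probability, a round with a bad panel reaches step 4 with probability at most $(1-1/(16L^2))^R\le4^{-b}$. By a union bound over the rounds, the final round has no bad panel with probability at least $1-2^{-b}$. Assume that this is the case.

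On $D(\lambda/2,\lambda)$ we have $|t|+|1-t|\le\exp(2|\tau|)\le\exp(3/n)$. By (4), it follows that $|h_x|\le\exp(3)\le2^{b+4}$ on this disk. Thus Lemma 2.2 applies with $B=2^{b+4}$ to all intervals of step 4, and the total quadrature error is at most

$$4U\,2^{b+4}\,4^{-m}\le2^{-b-2}.$$

The integral over $[U,\infty)$ has modulus at most $\exp(-U)\le2^{-b-2}$. By Lemma 2.1, every output is within $2^{-b-1}$ of the score. This proves item 1, and leaves room for an error of $2^{-2b-3}$ in each value used in step 4.

**Running time.** Imagine that the samples of all rounds are drawn in advance, independently of $\mathbf e$. Let $N^*$ be the first round in which all sampled values have modulus at most $2^b$. The algorithm stops no later than this round, so it makes

$$O\big(JN^*(R+m)\big)=O\big(N^*\,b\log^3(nb)\big)\tag{8}$$

passes.

Let $\Gamma=nJR$, which is $2^{O(b)}$, and let $Z=b(N^*)^2/16$. For $\mathbf e\sim\Pi_p$, inequality (7) and a union bound give $\Pr[N^*=2N]\le\Gamma N2^{-bN^2/2}$. Hence

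$$\mathbb E_{\Pi_p}\big[2^Z\big]\le2^b+\Gamma\sum_{N=4,8,\dots}N\,2^{-bN^2/4}=2^{O(b)}.$$

Adding the independent samples to both probability spaces does not change the divergence. The Donsker–Varadhan inequality, which here is Jensen's inequality for $\mathbb E_Q\log(2^Z\,\Pi_p/Q)$, gives

$$\mathbb E_Q[Z]\le\mathrm{KL}(Q\|\Pi_p)+\log\mathbb E_{\Pi_p}\big[2^Z\big]\le\mathrm{KL}(Q\|\Pi_p)+O(b).$$

By (6), we also always have $Z=O(b+n)$. Therefore

$$\mathbb E_Q[N^*]\le\sqrt{16\,\mathbb E_Q[Z]/b}=O\big(\sqrt{1+K/b}\big).$$

Substituting in (8) proves item 2, and with it Theorem 5.1. ∎

## 6 Extensions and Future Work

The proofs of Theorems 3.1 and 5.1 use the circuit only to perform passes, and otherwise need only $0\le M\le1$. They therefore apply to any model with values in $[0,1]$ whose multilinear extension has a small arithmetic circuit. Bounded additive tree ensembles and tensor trains are examples.

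Two questions remain open. The first is whether Theorem 5.2 extends to circuits with internal negations, where cancellation can amplify rounding errors. The second is whether a deterministic algorithm can be correct on every entity in near-linear expected time.

## References

- Abramovich, O.; Deutch, D.; Frost, N.; Kara, A.; Olteanu, D. 2025. Advancing fact attribution for query answering: aggregate queries and novel algorithms. arXiv:2506.16923.
- Arenas, M.; Barceló, P.; Bertossi, L.; Monet, M. 2021. The tractability of SHAP-score-based explanations over deterministic and decomposable Boolean circuits. *AAAI*. arXiv:2007.14045.
- Arenas, M.; Barceló, P.; Bertossi, L.; Monet, M. 2023. On the complexity of SHAP-score-based explanations. *JMLR* 24. arXiv:2104.08015.
- Baur, W.; Strassen, V. 1983. The complexity of partial derivatives. *Theor. Comput. Sci.* 22.
- Braess, D.; Hackbusch, W. 2005. Approximation of $1/x$ by exponential sums in $[1,\infty)$. *IMA J. Numer. Anal.* 25.
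- Darwiche, A. 2003. A differential approach to inference in Bayesian networks. *J. ACM* 50.
- Domar, Y. 1957. On the existence of a largest subharmonic minorant of a given function. *Ark. Mat.* 3.
- Hiabu, M.; Meyer, J.; Wright, M. 2023. Unifying local and global model explanations by functional decomposition of low dimensional structures. *AISTATS*.
- Liskevich, V.; Perelmuter, M. 1995. Analyticity of submarkovian semigroups. *Proc. AMS* 123.
- Lundberg, S.; Lee, S.-I. 2017. A unified approach to interpreting model predictions. *NeurIPS*.
- Mohammadi, M.; Reznikov, G.; Sinitcyn, P.; Muandet, K.; Chau, S. L. 2026. QuadraSHAP: $\epsilon$-exact Shapley values for product games in logarithmic parallel time. arXiv:2605.05870.
- Owen, G. 1972. Multilinear extensions of games. *Management Science* 18.
- Takada, M.; Shingaki, R. 2026. What moved the alarm score? arXiv:2610.27534.
- Van den Broeck, G.; Lykov, A.; Schleich, M.; Suciu, D. 2022. On the tractability of SHAP explanations. *JAIR* 74.
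- Vignes, J. 1993. A stochastic arithmetic for reliable scientific computation. *Math. Comput. Simulation* 35.
- Wettenstein, R.; Mitchell, R.; Yu, P. 2026. Quadrature-TreeSHAP: depth-independent TreeSHAP and Shapley interactions. arXiv:2605.04497.

# Technical Appendix

## A Proof of Theorem 5.2

A *program* is a sequence of $s$ steps. Each step is an input, a copy of an earlier step, or the sum or product of two earlier steps. Let $v_i$ be the exact value of step $i$. Suppose that a perturbation $\eta_j$ is added at each step $j$. The *sensitivity* $a_{ij}$ is the derivative of the perturbed value of step $i$ with respect to $\eta_j$, at $\eta=0$. Define

$$\kappa_i=\max\{|v_k|,\ |a_{kj}|:\ j\le k\le i\},\qquad\kappa=\kappa_s.$$

### A.1 Checking an evaluation

We detect instability by injecting random noise, as in stochastic arithmetic (Vignes 1993).

**Lemma A.1.** Suppose that all inputs have modulus at most $B$, where $B\ge1$. Let $W\ge16sB$ be a power of two, and let $\rho=W^{-9}$. There is a procedure, using $O(s)$ operations on $O(\log W)$-bit numbers, that either raises an alarm or returns values, such that:

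1. if $\kappa\le B$, there is no alarm;
2. if $\kappa\le W$, any returned values are within $\rho$ of the $v_i$;
3. if $\kappa>W$, there is an alarm with probability at least $1/2$.

*Proof.* Run the program twice, with rounding error at most $\rho^2$ per step, inputs included. In the second run, also add $\sigma_j\rho$ at step $j$, where the $\sigma_j$ are independent random signs. Raise an alarm as soon as a value of the first run exceeds $W/2$ in modulus, or the two runs differ by more than $\rho W/2$. Otherwise, return the first run. The stopping rule keeps all numbers to $O(\log W)$ bits.

Consider either run, up to a step $i$ with $\kappa_i\le2W^2$. Let $\Delta_k$ be its error at step $k\le i$. Let $\xi_j$ be the product of the errors of the two operands if step $j$ is a product, and $0$ otherwise. The errors satisfy the linearized recurrences with perturbations $\eta_j+\xi_j$, so

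$$\Delta_k=\sum_ja_{kj}(\eta_j+\xi_j).$$

Here $|\eta_j|\le2\rho$ and $\sum_j|a_{kj}|\le W^3/8$. By induction, $|\Delta_k|\le W^3\rho/2$ and $|\xi_j|\le W^6\rho^2/4\le2\rho$. So the terms $\xi_j$ contribute at most $\rho/32$ to $\Delta_k$, and so do the rounding errors.

It follows that the first run is within $\rho$ of $v_k$, and that the difference between the runs is within $\rho$ of $\rho\sum_j\sigma_ja_{kj}$. This proves items 1 and 2.

For item 3, take the first $i$ with $\kappa_i>W$. This step is not an input, so $\kappa_i\le2W^2$ and the estimates above apply. If $|v_i|>W$, there is an alarm. Otherwise, $|a_{ij}|>W$ for some $j$. Whatever the other signs are, one of the two choices of $\sigma_j$ gives $|\sum_l\sigma_la_{il}|>W$, and hence an alarm. ∎

### A.2 Sensitivities of a d-DNNF

**Lemma A.2.** From a d-DNNF $C$ one can build, in linear time, a program with inputs $1$, $z_y$ and $1-z_y$ in which each $\partial_x\tilde C(z)$ is a signed sum of at most two values. As a function of $z$, every $v_i$ and every $a_{ij}$ is the multilinear extension of a function $\mathsf{ent}(X)\to[0,1]$.

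*Proof.* Propagate constants, rewrite to fan-in two, use one leaf per literal, and delete unused gates. If the result is a constant, there is nothing to prove. Otherwise, every gate mentions a variable and, by decomposability, is satisfiable.

A *proof tree* of a gate selects, recursively, both inputs of an $\wedge$-gate and one input of an $\vee$-gate. By decomposability, no gate occurs twice in it. By determinism, an entity satisfies at most one proof tree of a given gate.

The forward part of the program has one step per gate. Let $F_g(z,\eta)$ be the perturbed value of $g$. It is multilinear in $\eta$. For a set $G$ of gates, let $c_{g,G}(z)$ be its coefficient of $\prod_{g'\in G}\eta_{g'}$. This coefficient is a sum over the proof trees of $g$ that are cut off exactly at the gates of $G$. Each summand is the product of the remaining literals, and is multilinear in $z$.

We claim that $c_{g,G}\in\{0,1\}$ on entities. In a cut tree, the gates of $G$ have pairwise disjoint sets of variables, and these avoid the remaining literals. We may therefore reassign those variables so as to satisfy all gates of $G$. Two cut trees satisfied by one entity would then extend to two proof trees satisfied by one entity, which is impossible.

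The backward part computes $\bar g=\partial F_{\mathrm{out}}/\partial\eta_g$, starting from $1$ at the output. It adds one term for each edge from $g$ to a parent $g'$. The term is a copy of $\bar g'$ if $g'$ is an $\vee$-gate, and is $\bar g'$ times the value of the other input if $g'$ is an $\wedge$-gate. Then:

- the value of $\bar g$ is $c_{\mathrm{out},\{g\}}$;
- its sensitivity to a forward step $g'\neq g$ is $c_{\mathrm{out},\{g,g'\}}$, and to the forward step $g$ is $0$;
- its sensitivity to a step of the sum that forms $\bar g'$ is $c_{g',\{g\}}$.

All polynomials involved have nonnegative coefficients in the literals. So the values and sensitivities of the terms and partial sums of $\bar g$ are sub-sums of those listed. They too are multilinear and lie in $[0,1]$ on entities.

Finally, $\partial_x\tilde C$ is the backward value of the leaf $x$ minus that of the leaf $\neg x$, where a missing leaf contributes $0$. ∎

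### A.3 Completing the proof

Apply Lemma A.1 to this program with $B=2^b$ and the least admissible $W$. Since $b\ge\log|C|$, we have $\log W=O(b)$. Nodes, weights, exponentials and sample points can be computed to $O(b)$ bits in $\mathrm{poly}(b)$ time. We regard each sample point as an exact uniform point of which only the leading bits are generated. The discrepancy is part of the rounding error at the inputs.

**Real nodes.** For real $\tau\ge0$ we have $z(\tau)\in[0,1]^X$, so Lemma A.2 gives $\kappa\le1$. The first run alone, which is deterministic, then gives every $h_x(\tau)$ within $3\rho$. This is accurate enough for step 4 of Algorithm 1. For Theorem 3.1, use the rule for $b+1$. Rounding adds at most $2^{-b-1}$ to the Euclidean error, so (2) still holds.

**Complex samples.** In step 2 of Algorithm 1, the inputs have modulus at most $|t|+|1-t|\le2\le B$. Use the full procedure of Lemma A.1, and also go to the next round whenever it raises an alarm.

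Suppose that a sample has $|h_x(\tau)|>2^{b+1}$. If $\kappa\le W$, it prevents stopping with certainty. If $\kappa>W$, it does so with probability at least $1/2$. The correctness proof in Section 5.3 already allowed for this factor of one half.

For the running time, redefine $N^*$ as the first round in which all $h_x$, $v_i$ and $a_{ij}$ have modulus at most $2^b$ at all sample points. No alarm occurs in that round, so the algorithm stops by then. By Lemma A.2, each of these $O(|C|^2)$ quantities has the form $P_\tau f(\mathbf e)$ with $|f|\le1$, and therefore satisfies (6) and (7). The analysis of Section 5.3 applies with $\Gamma=O(|C|^2JR)$, which is still $2^{O(b)}$. ∎
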